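# Linear processes whose stationary density cannot be estimated at the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mild conditions, the stationary density of a linear process with infinitely many non-zero coefficients can be estimated by kernel estimators at the rate $n^{-1/2+\alpha}$ for any $\alpha>0$. We show that, in this generality, no estimator does better. For every sequence $r_n=n^{-1/2+o(1)}$ we construct one sequence of coefficients, decaying faster than any power, for which no estimator has rate $r_n$ for all innovation densities in the Schwartz class. This holds in $L_1$ and at each point, even if the coefficients are known. The transfer function is outer and has a single zero in the closed unit disk, of infinite order. If such a zero has finite order and the coefficients are known, the rate $n^{-1/2}$ is attainable.

*Key words and phrases.* Non-invertible moving average, root-$n$ consistency, minimax lower bound, hard-core lattice gas.

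## 1. Introduction

Suppose we observe $X_1,\dots,X_n$ from the linear process $X_j=\sum_{s\ge0}a_s\varepsilon_{j-s}$. The innovations $\varepsilon_j$ are i.i.d. with density $f$ and finite mean. The coefficients are real and summable, with $a_0=1$. We call $A(z)=\sum a_sz^s$ the *filter* and write $N$ for the number of non-zero coefficients among $a_1,a_2,\dots$. The filter is *invertible* if it has no zero in the closed unit disk $\mathbb D$. We want to estimate the stationary density $g=g_{A,f}$.

The kernel estimator
$$\hat g(x)=\frac1{nb}\sum_{j=1}^n\kappa\Big(\frac{x-X_j}b\Big)$$
was studied for such processes by Hall and Hart (1990), Tran (1992) and Wu and Mielniczuk (2002), among others. Schick and Wefelmeyer (2008a) exploited the fact that every non-zero coefficient makes $g$ smoother. Let $N=\infty$ and $\sum s|a_s|<\infty$, let $f$ have a moment of order greater than one, and let $(1+|x|)f(x)$ have bounded variation. They showed that for any $\alpha>0$ a suitable kernel and bandwidth give
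$$\|\hat g-g\|_1=O_P(n^{-1/2+\alpha}),\tag{1.1}$$
and they proved analogous results in weighted $L_1$-norms.

Densities of sums can often be estimated at the rate $n^{-1/2}$; see Frees (1994) and Giné and Mason (2007). For time series this was shown by Saavedra and Cao (1999), Schick and Wefelmeyer (2007, 2008b) and Truquet (2016). Their estimators use residuals and require invertibility. But $g$ does not change when the coefficients are permuted, and in the setting of (1.1) it is infinitely smooth. One may therefore suspect that invertibility is only a technical convenience, and that a better estimator would remove the $\alpha$ in (1.1). We show that this is false.

(i) Given $r_n=n^{-1/2+o(1)}$, there is a filter with $N=\infty$ and $\sum s^k|a_s|<\infty$ for all $k$ such that every estimator fails to have rate $r_n$ for a residual set of Schwartz densities $f$. Thus the rates that can be guaranteed in the model of (1.1) are exactly those that kernel estimators already provide.

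(ii) In $\mathbb D$ this filter vanishes only at $z=1$. It can be kept above a multiple of any prescribed function of $|1-z|$ that vanishes to infinite order. In contrast, a known filter $A\not\equiv1$ with rapidly decaying coefficients that stays above a multiple of a power of $|1-z|$ admits the rate $n^{-1/2}$ for all Schwartz densities $f$.

(iii) Consider sufficiently large bounded classes of processes with $N$ coefficients bounded away from zero. The minimax $L_1$-rate over such a class lies between $n^{-1/2+1/(400(N+100))}$ and the kernel rate $n^{-1/2+1/(4N+6)}$. So the loss of order $1/N$ in the exponent is unavoidable, even for known invertible filters.

The obstructions to the parametric rate that we know from the literature are of a different nature. The lower bound of Hall and Hart (1990) comes from long memory. The slower rates in Schick and Wefelmeyer (2009) come from singularities of the convolved densities. Neither is present here. Fan, Shen, Wang and Wu (2026) give a lower bound in a regression problem where, as below, the unknown distribution also generates the noise. Their bound concerns consistent estimation of that distribution.

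The idea is as follows. If $\phi$ is the characteristic function of $f$, then that of $g$ is $\prod_s\phi(a_st)$. Take a polynomial filter with $m$ coefficients $h_1,\dots,h_m$. Add bumps of height $\theta$ to $\phi$ at $\pm th_1,\dots,\pm th_m$, for many large frequencies $t$, and attach an unknown phase to the bump at $th_1$. Each phase enters $g$ with amplitude $\theta^m$. It enters the law of the innovations with the much larger amplitude $\theta$, which is why residuals help.

If the filter has a zero of high order at $z=1$, a minute change of it adds a slowly varying noise to the innovations. We show that this noise hides the phase, except in combinations of at least $m$ innovations. The whole sample then carries little more information about the phases than the marginal distribution does. The difficulty is to prove this for the joint law, with the exact power $\theta^m$. We do so by replacing the innovations by a lattice gas that yields *exactly* the same law of the observations.

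Several ingredients are classical. High-frequency perturbations are standard in lower bounds for deconvolution; see Carroll and Hall (1988) and Fan (1991). The induction on ratios of partition functions in Section 6 follows Dobrushin (1996); see also Scott and Sokal (2005). Passing from lower bounds at single sample sizes to one fixed distribution is in the spirit of Birgé (1986).

Section 2 contains the theorems and reduces the lower bounds to one proposition. The filters are constructed in Section 3. Section 4 treats the stationary densities and proves the proposition. It uses a bound on the Kullback–Leibler divergence that is prepared in Section 5 and proved in Section 6.

## 2. Results

For a power series $A(z)=\sum a_sz^s$ set $|A|_k=\sum(1+s)^k|a_s|$. These norms are submultiplicative. Neighborhoods of filters refer to $|\cdot|_0$.

Let $\mathcal S$ be the set of infinitely differentiable densities $f$ with mean zero for which
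$$p_k(f)=\max_{i\le k}\sup_x\,(1+|x|)^{k+5}|f^{(i)}(x)|$$
is finite for every $k$. With these norms $\mathcal S$ is a closed subset of the Schwartz space, and hence a Polish space. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem it is then dense.

Let $\mathcal S_0$ consist of the positive members of $\mathcal S$ whose characteristic function has compact support. To obtain one, square a real even Schwartz function with compactly supported Fourier transform, normalize, and convolve with the standard normal density. Convolution with rescaled versions of this density shows that $\mathcal S_0$ is dense in $\mathcal S$.

An *estimator* is any sequence of measurable functions $\hat g_n(x)=\hat g_n(x;X_1,\dots,X_n)$. It may depend on the filter. A *loss* is either $\|h\|=\|h\|_1$ or $\|h\|=|h(x)|$ for a fixed $x$. Lower bounds for these losses carry over to the weighted $L_1$-norms below and to the supremum norm.

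**Definition 2.1.** A bounded function $\mu:(0,2]\to(0,\infty)$ is *flat* if $\mu(x)=O(x^k)$ as $x\to0$, for every $k$.

Our main result is the following.

**Theorem 2.1.** *Let $\mu$ be flat, and let $r_n$ be positive numbers with*
$$\liminf_{n\to\infty}n^{1/2-\alpha}r_n=0\quad\text{for every }\alpha>0.\tag{2.1}$$
*Then there is a filter $A$ with the following properties.*

*(a) $N$ is infinite, $|A|_k$ is finite for all $k$, $A$ is outer, and $|A(z)|\ge c\,\mu(|1-z|)$ on $\mathbb D\setminus\{1\}$ for some $c>0$.*

*(b) For every estimator and every loss, the set of $f$ for which*
$$\limsup_{n\to\infty}P_{A,f}\big(\|\hat g_n-g_{A,f}\|>Cr_n\big)=1\quad\text{for all }C<\infty\tag{2.2}$$
*is residual in $\mathcal S$.*

The choice $r_n=n^{-1/2+1/\log\log n}$ excludes at once all rates $n^{-1/2}(\log n)^p$. That $A$ is outer means that $\varepsilon_j$ lies in the closed linear span of $X_j,X_{j-1},\dots$. So even recoverability of the innovations from the past does not give the parametric rate.

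The proof needs two further definitions. Replacing $\mu(x)$ by a small multiple of $\max\{\mu(x),\exp(-x^{-1/2})\}$, we assume from now on that
$$c\exp(-x^{-1/2})\le\mu(x)\le x^2/2.$$

**Definition 2.2.** The class $\mathcal P_k$ consists of the polynomial filters $H$ that have a zero of order greater than $k$ at $z=1$ and satisfy
$$\inf_{z\in\mathbb D\setminus\{1\}}|H(z)|/\mu(|1-z|)>1.\tag{2.3}$$

For example, $(1-z)^2$ belongs to $\mathcal P_1$.

**Definition 2.3.** Let $H(z)=\sum_{l=1}^mh_lz^{\lambda_l}$ be a filter with $0=\lambda_1<\dots<\lambda_m$, with rational $h_l$, and with $m\ge100$. It is *rigid of size $m$* if

1. it has a zero of order $L\ge0.99m$ at $z=1$, and
2. the only integer vectors $\nu$ with $\sum|\nu_l|\le m$ and $\sum\nu_lh_l=0$ are $0$ and $\pm(1,\dots,1)$.

Lemma 3.2 shows that the rigid members of $\mathcal P_k$ are dense in $\mathcal P_k$ for the norm $|\cdot|_k$. The next result concerns a single sample size and is proved in Section 4.

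**Proposition 2.1.** *Let $k\ge1$, let $H\in\mathcal P_k$ be rigid of size $m$, and set $\alpha=1/(200(k+1)m)$. Let $f\in\mathcal S_0$ and $\delta>0$. For all large $n$ there are filters $A_n\in\mathcal P_{k+1}$, with $|A_n-H|_k\to0$, and neighborhoods $\mathcal U_n$ of $A_n$ with the following property. For every $A\in\mathcal U_n$, every estimator and every loss (with $|x|\le k$ in the pointwise case) there is an $f^*\in\mathcal S$ with $p_k(f^*-f)<\delta$ and*
$$P_{A,f^*}\big(\|\hat g_n-g_{A,f^*}\|>n^{-1/2+\alpha}\big)>1-\delta.$$

*Proof of Theorem 2.1:* Let $f_1,f_2,\dots$ run through a countable dense subset of $\mathcal S_0$, visiting each element infinitely often. Set $A^{(1)}=(1-z)^2$ and let $\mathcal V_1$ be the set of all filters.

Suppose $A^{(k)}\in\mathcal P_k$ and a closed neighborhood $\mathcal V_k$ of it are given. By Lemma 3.2 there is a rigid $H\in\mathcal P_k$ in the interior of $\mathcal V_k$ with $|H-A^{(k)}|_k<2^{-k}$. Apply Proposition 2.1 with $f=f_k$ and $\delta=1/k$. By (2.1) we can pick $n_k\ge k$ with $n_k^{-1/2+\alpha}\ge kr_{n_k}$. We take it so large that the proposition applies, and that $A^{(k+1)}=A_{n_k}$ lies in the interior of $\mathcal V_k$ and satisfies $|A^{(k+1)}-A^{(k)}|_k<2^{-k}$. Let $\mathcal V_{k+1}\subset\mathcal V_k\cap\mathcal U_{n_k}$ be a closed neighborhood of $A^{(k+1)}$.

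The sequence $A^{(k)}$ converges in every norm $|\cdot|_i$ to a filter $A$ that belongs to all $\mathcal V_k$. By (2.3) we have $|A(z)|\ge\mu(|1-z|)$. All derivatives of $A$ vanish at $z=1$, while $A(0)=1$. Hence $A$ is not a polynomial. Jensen's formula gives $\int_0^{2\pi}\log|A^{(k)}(e^{\mathrm i\omega})|\,d\omega=0$. By dominated convergence and the lower bound on $\mu$, the same holds for $A$. Thus $A$ is outer, and (a) is proved.

Fix an estimator and a loss, and set
$$\mathcal O_k=\big\{f\in\mathcal S:\ P_{A,f}(\|\hat g_{n_k}-g_{A,f}\|>kr_{n_k})>1-1/k\big\}.$$
This set is open by Lemma 4.1. For large $k$ it contains a density $f^*$ with $p_k(f^*-f_k)<1/k$. Hence $\bigcup_{k\ge i}\mathcal O_k$ is open and dense for every $i$. On the intersection of these sets (2.2) holds. ∎

We can now describe all rates in the model of Schick and Wefelmeyer (2008a, Corollary 2.1). Let $\gamma\ge0$ and $\|h\|_V=\int(1+|x|)^\gamma|h(x)|\,dx$. The model consists of the pairs $(A,f)$ such that $N=\infty$, $|A|_1<\infty$, $f$ has a moment of order greater than $2\gamma+1$, and $f$ has bounded variation with $\int(1+|x|)^{\gamma+1}|df(x)|<\infty$. Call $r_n$ *attainable* if some estimator satisfies $\|\hat g_n-g_{A,f}\|_V=O_P(r_n)$ for every pair in the model.

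**Corollary 2.1.** *A positive sequence $r_n$ is attainable if and only if $\liminf n^{1/2-\alpha}r_n>0$ for some $\alpha>0$. This is true whether or not the estimator may depend on the filter. Every attainable rate is attained by a kernel estimator.*

*Proof:* By the cited corollary, a bounded, compactly supported kernel of order $r$ with bandwidth $n^{-1/(2r+1)}$ gives the rate $n^{-r/(2r+1)}$ throughout the model, for any $r\ge2$. The converse is Theorem 2.1, because every $f\in\mathcal S$ meets the conditions of the model. ∎

The next result is an elementary complement. It shows that $\mu$ in Theorem 2.1 cannot be replaced by a power.

**Theorem 2.2.** *Let $A$ be a known filter with $N\ge1$ and $|A|_k<\infty$ for all $k$. Suppose $|A(z)|\ge c|1-z|^J$ on $\mathbb D$ for some $c>0$ and $J\ge0$. Then there is an estimator such that, for every $f\in\mathcal S$,*
$$\|\hat g_n-g_{A,f}\|_1+\|\hat g_n-g_{A,f}\|_\infty=O_P(n^{-1/2}).$$

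*Proof:* We can write $A=(1-z)^LQ$ with $0\le L\le J$, where $Q$ has rapidly decaying coefficients and no zero in $\mathbb D$. Since $1/Q$ is smooth on $\mathbb D$, its coefficients $b_s$ also decay faster than any power. For $n/2<j\le n$, the statistic $\sum_{s<j}b_sX_{j-s}$ therefore equals the $L$-th difference of the innovations at $j$, up to a uniform error $O_P(n^{-L-1})$. Summing $L$ times gives $\varepsilon_j+\pi(j)+O_P(n^{-1})$, with a random polynomial $\pi$ of degree less than $L$.

Let $\hat\varepsilon_j$ be the residuals from a least squares fit of such a polynomial. The projection of the innovation vector on these polynomials has expected squared length $LE[\varepsilon_0^2]$. Hence $\sum(\hat\varepsilon_j-\varepsilon_j)^2=O_P(1)$. Let $W$ denote the Wasserstein distance, that is, the $L_1$-distance between distribution functions. The distribution function $F$ of $f$ satisfies $\int(F(1-F))^{1/2}<\infty$. So the empirical distribution $\mathbb F$ of the residuals satisfies $W(\mathbb F,f)=O_P(n^{-1/2})$.

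Choose $\hat f$ in a countable dense subset of $\mathcal S$ so that $n^{1/2}W(\mathbb F,\hat f)+p_1(\hat f)$ is within one of its infimum. Then $W(\hat f,f)=O_P(n^{-1/2})$ and $p_1(\hat f)=O_P(1)$. Set $\hat g_n=g_{A,\hat f}$.

For $p\in\{1,\infty\}$ and smooth $h$ we have
$$\|E[h(\cdot-Y)]-E[h(\cdot-Y')]\|_p\le\|h'\|_p\,E|Y-Y'|.$$
Pick $s\ge1$ with $a_s\ne0$. First change the density of $\varepsilon_0$ in $X_0$ from $f$ to $\hat f$, taking for $h$ the density of $a_s\varepsilon_{-s}$. Then change all other innovations, taking $h=\hat f$. This gives
$$\|\hat g_n-g_{A,f}\|_p\le C(\|f'\|_p+\|\hat f'\|_p)\,W(\hat f,f),$$
with $C$ depending only on $A$. ∎

Our last theorem concerns uniform rates. For finite $N\ge1$, let $\mathcal M(N,C)$ be the set of pairs $(A,f)$ with $f\in\mathcal S$, $p_1(f)\le C$, $|A|_1\le C$, and $|a_s|\ge1/C$ for at least $N$ indices $s\ge1$. Part (a) is a uniform version of the rate of Schick and Wefelmeyer (2008a) and is included for comparison.

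**Theorem 2.3.** *(a) The kernel estimator with a bounded, compactly supported kernel of order $N+1$ and $b=n^{-1/(2N+3)}$ satisfies*
$$\sup_{\mathcal M(N,C)}E_{A,f}\|\hat g-g_{A,f}\|_1=O(n^{-1/2+1/(4N+6)}).$$
*(b) Let $C$ be large enough, depending on $N$. For every large $n$ there is an invertible polynomial filter $A$, depending on $n$, such that every estimator satisfies*
$$\sup_{f:\,(A,f)\in\mathcal M(N,C)}P_{A,f}\big(\|\hat g_n-g_{A,f}\|_1>n^{-1/2+1/(400(N+100))}\big)>1/2.$$

*Proof:* (a) We have $\|g^{(N+1)}\|_1\le C^N\|f'\|_1^{N+1}$, so the bias is $O(b^{N+1})$. For the random part we use the martingale decomposition, as in Wu and Mielniczuk (2002), in the Hilbert space $L_2((1+x^2)dx)$. Its norm dominates a multiple of the $L_1$-norm.

Write $\kappa_b=\kappa(\cdot/b)/b$ and $\mathcal F_j=\sigma(\varepsilon_i:i\le j)$. Let $\Delta_{j,s}$ be the difference of the conditional expectations of $\kappa_b(\cdot-X_j)$ given $\mathcal F_{j-s}$ and given $\mathcal F_{j-s-1}$. The mean squared norm of $\Delta_{j,0}$ is $O(1/b)$. For $s\ge1$ we have
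$$\Delta_{j,s}=E[\kappa_b*f(\cdot-Z)-\kappa_b*f(\cdot-Z')\mid\mathcal F_{j-s}],$$
where $Z=X_j-\varepsilon_j$ and $Z'$ is obtained from $Z$ by replacing $\varepsilon_{j-s}$ with an independent copy. The norm of the integrand is at most a constant times $|Z-Z'|(1+|Z|+|Z'|)$. Fourth moments are bounded on $\mathcal M(N,C)$, so the mean squared norm of $\Delta_{j,s}$ is $O(a_s^2)$. For fixed $s$ the $\Delta_{j,s}$ are orthogonal. Summing over $s$ gives $E\|\hat g-E\hat g\|_1=O((nb)^{-1/2})$ uniformly.

(b) By Lemma 3.2, $\mathcal P_1$ contains a rigid $H$ of size $m=N+100$. Apply Proposition 2.1 with $k=1$, $\delta=1/2$ and any $f\in\mathcal S_0$. Take $C$ larger than $p_1(f)+1$, $|H|_1+1$ and $2/\min|h_l|$. The filter $A(z)=A_n(\varrho z)$ has the required properties if $\varrho<1$ is close enough to one. ∎

## 3. Construction of the filters

We use the following observation to verify (2.3).

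**Remark 3.1.** Let $H\in\mathcal P_k$, and let $H_i$ be filters with $|H_i-H|_0\to0$. Suppose $|H_i(z)|\ge c|1-z|^J$ on $\mathbb D$, with $c>0$ and $J$ not depending on $i$. Then $H_i$ satisfies (2.3) for large $i$. Near $z=1$ this follows from the flatness of $\mu$. Away from $z=1$, the ratio $H_i/H$ tends to one uniformly.

The first lemma raises the order of the zero at the cost of one coefficient.

**Lemma 3.1.** *Let $H\in\mathcal P_k$ have a zero of order exactly $L$ at $z=1$, and let its exponents lie in a finite set $\Lambda$ with $|\Lambda|>L$. For large integers $\lambda$ there are $H_\lambda\in\mathcal P_k$ with exponents in $\Lambda\cup\{\lambda\}$ and a zero of order exactly $L+1$ at $z=1$, such that $|H_\lambda-H|_k\to0$.*

*Proof:* Write $H=(1-z)^LQ$. Then $Q$ has no zero in $\mathbb D$. Choose $L$ non-zero points $x$ of $\Lambda$, and let $\beta_x$ be their Lagrange basis polynomials. Then $\Phi_\lambda(z)=z^\lambda-\sum_x\beta_x(\lambda)z^x$ is divisible by $(z-1)^L$ and vanishes at $z=0$. Compare it with the Taylor remainder
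$$z^\lambda-\sum_{i<L}\binom\lambda i(z-1)^i=\binom\lambda L(z-1)^L\pi_\lambda(z),\qquad\pi_\lambda(z)=\binom\lambda L^{-1}\sum_{j=0}^{\lambda-L}\binom{\lambda-1-j}{L-1}z^j.$$
The difference has bounded degree and coefficients $O(\lambda^{L-1})$. Hence $\Phi_\lambda=\binom\lambda L(z-1)^L(\pi_\lambda+e_\lambda)$, where $e_\lambda$ has bounded degree and coefficients $O(1/\lambda)$. Note that $\pi_\lambda(1)=1$. Set $c_\lambda=Q(1)/(1+e_\lambda(1))$ and
$$H_\lambda=(1-z)^L\big(Q-c_\lambda\pi_\lambda-c_\lambda e_\lambda\big)=(1-z)^{L+1}Q_\lambda.$$
This is a filter with the required exponents, and $|H_\lambda-H|_k=O(\lambda^{k-L}+\lambda^{-1})\to0$.

By Remark 3.1 it remains to show that $\liminf|Q_\lambda(z_\lambda)|>0$ for all $z_\lambda\in\mathbb D$. Passing to subsequences, we have two cases.

Suppose $\lambda|1-z_\lambda|\to\infty$. The coefficients of $\pi_\lambda$ are non-increasing and start at $L/\lambda$, so $|(1-z)\pi_\lambda(z)|\le2L/\lambda$ on $\mathbb D$. Thus $(1-z_\lambda)Q_\lambda(z_\lambda)=Q(z_\lambda)+o(1)$, which is bounded away from zero.

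Suppose $\lambda(1-z_\lambda)\to\xi$. Then $\operatorname{Re}\xi\ge0$. Uniformly on $\mathbb D$,
$$Q_\lambda(z)=c_\lambda\frac{1-\pi_\lambda(z)}{1-z}+O(1)=c_\lambda\binom\lambda L^{-1}\sum_{j=0}^{\lambda-L-1}\binom{\lambda-1-j}Lz^j+O(1).$$
Therefore $Q_\lambda(z_\lambda)/\lambda\to Q(1)\int_0^1(1-x)^Le^{-\xi x}dx$. The integral is positive for $\xi=0$. For $\xi\ne0$ it equals $\xi^{-1}(1-\int_0^1L(1-x)^{L-1}e^{-\xi x}dx)$. This is not zero, since the last integral is the Laplace transform of a probability density and has modulus less than one. ∎

**Lemma 3.2.** *Every $H_0\in\mathcal P_k$ is a limit in $|\cdot|_k$ of rigid members of $\mathcal P_k$. For $k=1$ and $H_0=(1-z)^2$, their size can be any prescribed $m\ge100$.*

*Proof:* Start with $\Lambda=\{0,\dots,\deg H_0\}$ and apply Lemma 3.1 repeatedly. The difference $|\Lambda|-L\ge1$ stays constant. So we reach $|\Lambda|=m$ and $L\ge0.99m$ for any large $m$. For $(1-z)^2$ the difference is one, and any $m\ge100$ will do.

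Before the last step there are $m-1\ge L$ exponents. Only finitely many polynomials of degree less than $L$ map them into $\{-m,\dots,m\}$. Choose the last exponent so large that every non-constant one among these polynomials exceeds $m$ in modulus there.

Let $\mathcal L\subset\mathbb R^\Lambda$ be the space of coefficient vectors with a zero of order at least $L$ at $z=1$. Its orthogonal complement consists of the restrictions to $\Lambda$ of polynomials of degree less than $L$. Hence no non-constant integer vector $\nu$ with $\sum|\nu_l|\le m$ is orthogonal to $\mathcal L$. The space $\mathcal L$ is defined by rational equations. So the rational points of $\mathcal L$ that are orthogonal to none of these finitely many $\nu$ are dense in $\mathcal L$.

Take such a point close to the filter just constructed, and divide by its constant term. The result is rigid. Its quotient by $(1-z)^L$ changes little on $\mathbb D$, so it lies in $\mathcal P_k$ by Remark 3.1. ∎

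For the rest of the paper we fix $k$, $H$ and $f$ as in Proposition 2.1. Let $\phi$ be the characteristic function of $f$, and let it vanish outside $[-B,B]$. Constants, including those in $O$ and $o$, may depend on $k$, $H$ and $f$. All assertions are for large $n$.

By rigidity, the numbers $|h_l|$ are positive and distinct. Also $h_1=1$. Define $\tau$ by $n=\tau^{200(k+1)m-4}$, and set
$$\theta=\tau^{-100(k+1)},\quad D_0=\lceil\tau^{102/m}\rceil,\quad D=\lceil\tau^{103/m}\rceil,\quad K=200(k+1)^2m^2,\quad\eta=\frac{\min|h_l|}{4\max|h_l|}.$$
Then
$$n\theta^{2m}=\tau^{-4},\qquad\theta\le\tau^{-200},\qquad\tau\ge n^\alpha.\tag{3.1}$$

Let $G_0$ be a Taylor polynomial of $\exp(K\sum_{i=1}^Lw^i/i)$, of degree at least $L$ and so high that it has no zero in $\mathbb D$. Set $G(w)=(1-w)^KG_0(w)$. This is a polynomial version of a power of a Weierstrass elementary factor, and $G(w)-1$ is divisible by $w^L$. With $w_D(z)=(z+\dots+z^D)/D$, define
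$$F_n=H\cdot G(w_{D_0}),\qquad\chi=w_D^K,\qquad A_n=F_n\cdot(1+\eta z^{2n}\chi).\tag{3.2}$$
The last factor creates the noise. The factor $G(w_{D_0})$ makes its contribution to the coefficients very small.

**Lemma 3.3.** *We have $A_n\in\mathcal P_{k+1}$, $|A_n-H|_k\to0$ and $|A_n-H|_0=o(\tau^{-100})$.*

*Proof:* We have $|w_D|_0=1$, $|(1-z)w_D|_0=2/D$ and
$$\frac{1-w_D(z)}{1-z}=\sum_{j=0}^{D-1}(1-j/D)z^j.\tag{3.3}$$
The polynomial $F_n-H$ has degree $O(D_0)$. It is the product of $((1-z)w_{D_0})^L$ and a polynomial with bounded norm $|\cdot|_0$. Hence $|F_n-H|_0=O(D_0^{-L})=O(\tau^{-100.98})$ and $|F_n-H|_k=O(D_0^{k-L})\to0$.

By (3.3), $|(1-w_{D_0})w_D|_0\le2D_0/D$. Since $A_n$ has degree $O(n)$, we obtain
$$|A_n-F_n|_k=O(n^k\tau^{-K/m})=O(1/n)=o(\tau^{-100}).$$

By positivity of the Fejér kernel, the real part of (3.3) is at least $1/2$ on the unit circle, and hence on $\mathbb D$. Thus $|A_n(z)|\ge c|1-z|^{L+K}$ on $\mathbb D$, and Remark 3.1 applies. Finally, $A_n(0)=1$, and the zero at $z=1$ has order $L+K>k+1$. ∎

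## 4. Behavior of the stationary density

We begin with a continuity property.

**Lemma 4.1.** *Let $|A^{(i)}-A|_0\to0$ and $f_i\to f_0$ in $\mathcal S$. For fixed $n$, the corresponding laws of $(X_1,\dots,X_n)$ converge in total variation. The stationary densities converge in $L_1$ and uniformly.*

*Proof:* Write the sample as $T(\varepsilon_1,\dots,\varepsilon_n)^\top+Z$. Here $T$ is triangular with unit diagonal and depends continuously on the filter, and $Z$ depends on the earlier innovations. The sample has density $x\mapsto E[f_0^{\otimes n}(T^{-1}(x-Z))]$. Under the quantile coupling of the innovations, the corresponding vectors $Z_i$ converge to $Z$ in mean. The densities $f_i$ converge uniformly to the bounded Lipschitz function $f_0$. So the sample densities converge pointwise, and uniformly if $n=1$. Now apply Scheffé's lemma. ∎

Next we perturb $f$. Choose $\delta_0\in(0,1]$ such that $(1+\delta_0)|h_l|<|h_i|$ whenever $|h_l|<|h_i|$. Let
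$$\mathcal G=\tau^{68}\mathbb Z\cap[\tau^{100},(1+\delta_0)\tau^{100}].$$
In Lemma 5.2 we select a subset $\mathcal T\subset\mathcal G$ whose cardinality $R$ satisfies
$$\delta_0\tau^8/2\le R\le2\tau^8.\tag{4.1}$$
Set $\Omega=\{\pm th_l:t\in\mathcal T,\ 1\le l\le m\}$. Each element of $\Omega$ has exactly one such representation, and its modulus is of exact order $\tau^{100}$. Since the $h_l$ are rational, $\Omega$ lies in a lattice $c\tau^{68}\mathbb Z$ with $c>0$.

Let $\zeta=(\zeta_t)_{t\in\mathcal T}$ be a vector of complex numbers of modulus one. Define $c_\zeta(0)=1$, and $c_\zeta(t)=\theta\zeta_t$ and $c_\zeta(-t)=\theta\bar\zeta_t$ for $t\in\mathcal T$. For all other $\omega\in\Omega$ let $c_\zeta(\omega)=\theta$. Consider the function $f_\zeta$ and its Fourier transform $\phi_\zeta$ given by
$$f_\zeta(x)=f(x)\sum_{\omega\in\Omega\cup\{0\}}c_\zeta(\omega)e^{-\mathrm i\omega x},\qquad\phi_\zeta(v)=\sum_{\omega\in\Omega\cup\{0\}}c_\zeta(\omega)\phi(v-\omega).\tag{4.2}$$
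The terms of $\phi_\zeta$ have disjoint supports. Since $R\theta\to0$ and $\phi_\zeta=\phi$ near zero, $f_\zeta$ belongs to $\mathcal S$. Moreover,
$$p_k(f_\zeta-f)=O(R\theta\tau^{100k})=O(\tau^{-92}).\tag{4.3}$$
Under $(A_n,f_\zeta)$, let $g_\zeta$ be the stationary density, $\psi_\zeta$ its characteristic function, and $P_\zeta$ the law of the sample.

**Lemma 4.2.** *The function $\psi_\zeta$ vanishes outside $[-B,B]$ and the intervals $\pm t+[-B,B]$, $t\in\mathcal T$. On $[-B,B]$ it does not depend on $\zeta$. For $t\in\mathcal T$ and $|y|\le B$,*
$$\psi_\zeta(t+y)=\zeta_t\theta^m\Psi_t(y),$$
*where $\Psi_t$ does not depend on $\zeta$, and $\Psi_t(y)\to\prod_l\phi(h_ly)$ uniformly in $t$ and $y$.*

*Proof:* Let $a_s$ and $a_s^0$ be the coefficients of $A_n$ and $H$. Then $\psi_\zeta(v)=\prod_s\phi_\zeta(a_sv)$. For $|v|\le B$ all arguments are bounded, and $\phi_\zeta$ can be replaced by $\phi$.

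Let $|v|>B$ and $\psi_\zeta(v)\ne0$. Since $a_0=1$, $v$ is within $B$ of some $\pm th_l$. By Lemma 3.3, $a_{\lambda_i}v=h_iv+o(1)$ for every $i$. These numbers are large, so they must be within $B$ of $\Omega$. If $|h_l|>1$, then $|h_l|>1+\delta_0$, and this fails for the largest $|h_i|$. If $|h_l|<1$, then $(1+\delta_0)|h_l|<1$, and it fails for the smallest $|h_i|$. Hence $l=1$.

For $v=t+y$ the differences $a_sv-a_s^0t$ are bounded. So only the term $\omega=a_s^0t$ of (4.2) contributes to $\phi_\zeta(a_sv)$. This gives the formula, with
$$\Psi_t(y)=\prod_s\phi\big(a_s^0y+(a_s-a_s^0)(t+y)\big).$$
The function $\phi$ is Lipschitz and bounded by one. Thus $\Psi_t(y)$ differs from $\prod_l\phi(h_ly)$ by $O(\tau^{100}|A_n-H|_0)=o(1)$. ∎

By Fourier inversion we obtain, uniformly in $x$ and $t$,
$$g_\zeta(x)-g_{\zeta'}(x)=2\theta^m\operatorname{Re}\sum_t(\zeta_t-\zeta'_t)e^{-\mathrm itx}\big(g_{H,f}(x)+o(1)\big).\tag{4.4}$$
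Proposition 6.1 below shows that the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(P_\zeta,P_{\zeta'})\le o(1)\sum_t|\zeta_t-\zeta'_t|^2\tag{4.5}$$
uniformly in $\zeta$ and $\zeta'$.

*Proof of Proposition 2.1:* The filters are those of Lemma 3.3. We use Fano's inequality in the following form. If $P_1,\dots,P_I$ have pairwise divergences at most $d$, and $E_1,\dots,E_I$ are disjoint events, then
$$\frac1I\sum_{i=1}^IP_i(E_i)\le\frac{d+\log2}{\log I}.\tag{4.6}$$
For each loss we construct a finite family of vectors $\zeta$ for which the right side of (4.6) tends to zero and
$$\|g_\zeta-g_{\zeta'}\|>2\tau n^{-1/2},\qquad\zeta\ne\zeta'.\tag{4.7}$$

*The $L_1$-loss.* Take $\zeta\in\{-1,1\}^{\mathcal T}$ and set $T_\zeta(x)=\sum_t\zeta_te^{\mathrm itx}$. This is a trigonometric polynomial in $\tau^{68}x$ of degree at most $2\tau^{32}$. By the inequality of Salem and Zygmund (1954) for polynomials with random signs, at least half of the vectors $\zeta$ satisfy $\|T_\zeta\|_\infty\le C(R\log\tau)^{1/2}$. By Hoeffding's inequality, a Hamming ball of radius $R/4$ contains at most $2^Re^{-R/8}$ vectors. So we can select $I\ge e^{R/8}/2$ vectors from that half, with pairwise Hamming distances greater than $R/4$.

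By (4.5), the divergences are $o(R)=o(\log I)$. By Lemma 4.2, distinct members satisfy
$$\Big|\int(g_\zeta-g_{\zeta'})(T_\zeta-T_{\zeta'})\,dx\Big|=\theta^m\Big|\sum_t(\zeta_t-\zeta'_t)^2\Psi_t(0)\Big|\ge\theta^mR/2.$$
With (3.1) and (4.1) this gives $\|g_\zeta-g_{\zeta'}\|_1\ge cn^{-1/2}\tau^2(\log\tau)^{-1/2}$, and (4.7) follows.

*The loss at $x$, with $|x|\le k$.* Take $\zeta_t=\mathrm ie^{\mathrm itx}e^{-\mathrm i\beta}$, where $\beta=j\tau^{-9/2}$ and $j=1,\dots,I=\lfloor\tau^{1/2}\rfloor$. Then $\sum_t|\zeta_t-\zeta'_t|^2\le R\tau^{-8}\le2$, so the divergences tend to zero. By (4.4),
$$g_\zeta(x)-g_{\zeta'}(x)=2\theta^mR(\beta-\beta')\big(g_{H,f}(x)+o(1)\big).$$
The density $g_{H,f}$ is positive and continuous. Hence the difference has modulus at least $cn^{-1/2}\tau^{3/2}$, uniformly in $|x|\le k$. Again (4.7) follows.

Now fix $n$ so large that (4.3) and the right side of (4.6) are less than $\delta/2$. Each family is finite. By Lemma 4.1, inequality (4.7) persists, and the left side of (4.6) stays below $\delta$ for all disjoint events, when $A_n$ and $x$ are changed slightly. By compactness of $[-k,k]$, one neighborhood $\mathcal U_n$ of $A_n$ serves for all the losses.

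For $A\in\mathcal U_n$, the events $\{\|\hat g_n-g_{A,f_\zeta}\|\le\tau n^{-1/2}\}$ are disjoint. So one of them has probability less than $\delta$ under its own $(A,f_\zeta)$. Take $f^*=f_\zeta$ and recall that $\tau\ge n^\alpha$. ∎

## 5. Choice of the frequencies

The coefficients $\chi_s$ of $\chi$ are probability weights on $\{1,\dots,\ell\}$, where $\ell=KD=O(\tau^{1.03})$. For a finitely supported sequence $u$, write $(\chi\star u)_i=\sum_j\chi_{j-i}u_j$.

**Definition 5.1.** A *configuration* is a finitely supported map $u:\mathbb Z\to\Omega\cup\{0\}$. Its *size* $|u|$ is the number of its non-zero entries. It is *admissible* if
$$\sup_i|(\chi\star u)_i|\le B+B/\eta.$$
A *cluster* is a non-zero admissible configuration whose consecutive support points are at most $\ell$ apart. The *color* of an entry $\pm th_l$ is $t$.

Cut a configuration at all gaps longer than $\ell$. At most one piece contributes to any $(\chi\star u)_i$. Hence a configuration is admissible if and only if all its pieces are clusters. In this section clusters and supports are counted up to translation.

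**Lemma 5.1.** *The following hold for $\mathcal T=\mathcal G$, and hence for every subset of $\mathcal G$.*

1. *The entries of a cluster of size at most $m$ sum to zero.*
2. *The clusters of size at most $m$ have $o(\tau^4)$ different supports.*
3. *If two clusters of size at most $2m$ have the same support and differ in at most $0.65m$ entries, they are equal.*

*Proof:* Let $u$ be a cluster of size at most $2m$ whose support contains zero. Then $\chi\star u$ is bounded, and both $u$ and $\chi\star u$ vanish outside $[-CD,CD]$. Thus, for $0\le p\le2m$,
$$\sum_ju_j\sum_s\chi_s\Big(\frac{j-s}D\Big)^p=\sum_i\Big(\frac iD\Big)^p(\chi\star u)_i=O(D).$$
The inner sum on the left is a monic polynomial of degree $p$ in $j/D$ with bounded coefficients. Induction on $p$ gives $\sum_ju_j(j/D)^p=O(D)$. Consequently, for support points $y_1,\dots,y_p$,
$$\Big|\sum_ju_j\prod_{i=1}^p(j-y_i)\Big|\le CD^{p+1}.\tag{5.1}$$

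For $p=0$ the sum is $O(D)$ and lies in $c\tau^{68}\mathbb Z$. This proves (1).

For (2), let $j_0$ be the last support point and take all other support points for the $y_i$. Then (5.1) gives
$$\prod_i(j_0-y_i)\le C\tau^{-100}D^m=O(\tau^3).$$
There are at most $x(1+\log x)^m$ tuples of positive integers of a given length less than $m$ with product at most $x$. So the number of supports is $O(\tau^3(\log\tau)^m)$.

For (3), suppose the two clusters differ. Apply (5.1) to both, taking for the $y_i$ all but one of the points where they differ. Subtraction gives $c\tau^{68}\le CD^{0.65m}=O(\tau^{67})$, a contradiction. ∎

Call a cluster with a single color $t$ *neutral* if, for each $l$, it contains $th_l$ as often as $-th_l$. Call it *principal* if its non-zero entries are $th_1,\dots,th_m$ in some order, or their negatives.

**Lemma 5.2.** *There is a set $\mathcal T\subset\mathcal G$ satisfying (4.1) with the following properties.*

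1. *Every cluster of size at most $m$ is neutral or principal.*
2. *Each color has at most $M=o(\tau^4)$ principal clusters.*
3. *With sums extending over clusters,*
$$\sigma:=\sum_u(4\theta)^{|u|}\le2\tau^{-190}\qquad\text{and}\qquad\sum_{|u|>m}(4\theta)^{|u|}\le\theta^m.$$

*Proof:* First take $\mathcal T=\mathcal G$, and note that $|\mathcal G|\sim\delta_0\tau^{32}$. Consider clusters with a given support of size at most $1.3m$ and with exactly $J$ colors. There are boundedly many choices for the signs, the indices $l$, and the partition of the support into color classes. Fix such a choice. The $\lfloor J/2\rfloor$ smallest classes contain at most $0.65m$ points in total. By Lemma 5.1(3), their colors are determined by those of the other classes. So there are $O(\tau^{32\lceil J/2\rceil})$ such clusters.

Now form $\mathcal T$ by retaining the points of $\mathcal G$ independently with probability $\tau^{-24}$. For each support, the expected number of surviving clusters with $J$ colors is $O(\tau^{32\lceil J/2\rceil-24J})$. This is $O(\tau^8)$ for $J=1$ and $O(\tau^{-8})$ for $J\ge2$.

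By Lemma 5.1(2), the expected number of surviving clusters of size at most $m$ with several colors tends to zero. There are $O(\ell^{1.3m})=O(\tau^{134})$ supports of size at most $1.3m$. So the expected number of surviving clusters of size at most $1.3m$ is $O(\tau^{142})$. By the inequalities of Markov and Chebyshev, we can fix $\mathcal T$ such that (4.1) holds, every cluster of size at most $m$ has one color, and there are at most $\tau^{150}$ clusters of size at most $1.3m$.

Let $u$ be a cluster of size at most $m$ with color $t$. Let $\nu_l$ be the number of its entries $th_l$ minus the number of its entries $-th_l$. Then $\sum|\nu_l|\le m$, and $\sum\nu_lh_l=0$ by Lemma 5.1(1). Rigidity of $H$ gives (1). Property (2) follows from Lemma 5.1(2).

Finally, the number of clusters of size $s$ is at most $(2mR\ell)^s\le(\tau^{10}/4)^s$. By (3.1), $\tau^{10}\theta\le\theta^{0.95}\le\tau^{-190}$. This gives the bound on $\sigma$, and also
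$$\sum_{|u|>m}(4\theta)^{|u|}\le\tau^{150}(4\theta)^{m+1}+\sum_{s>1.3m}\theta^{0.95s}\le\theta^m.\qquad∎$$

## 6. An information bound

**Proposition 6.1.** *Let $\mathcal T$ be as in Lemma 5.2, and let $\rho^2=\sum_t|\zeta_t-\zeta'_t|^2$. Then*
$$\mathrm{KL}(P_\zeta,P_{\zeta'})\le Cn(M+1)\theta^{2m}\rho^2.$$
*In view of (3.1), this implies (4.5).*

For a configuration $u$ supported in $\{1,\dots,2n\}$ and for $y\in\mathbb R^{2n}$, set
$$c_\zeta(u)=\prod_jc_\zeta(u_j),\qquad e_u(y)=\exp\Big(-\mathrm i\sum_ju_jy_j\Big).$$
The product density $f_\zeta^{\otimes2n}$ is $f^{\otimes2n}$ times the sum of $c_\zeta(u)e_u$ over all these configurations. We delete the inadmissible ones. Let $Z_j$ be the sum of $c_\zeta(u)e_u$ over the admissible configurations supported in $\{1,\dots,j\}$, with $Z_j=1$ for $j\le0$. This is the partition function of a hard-core gas of clusters. It is real, by the symmetry $u\mapsto-u$, and depends only on $y_1,\dots,y_j$.

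**Lemma 6.1.** *The functions $Z_j$ are positive, and $q_j=Z_j/Z_{j-1}$ satisfies $|\log q_j|\le2\sigma$. The function $Z_{2n}f^{\otimes2n}$ is the density of a probability measure $\tilde P_\zeta$. Under this measure, the conditional density of $y_j$ given $y_1,\dots,y_{j-1}$ is $q_j(y)f(y_j)$.*

*Proof:* Let $\mathcal C_j$ be the set of clusters in $\{1,\dots,j\}$ with last support point $j$. Write $j_u$ for the first support point of $u$. Splitting off the last cluster gives
$$Z_j=Z_{j-1}+\sum_{u\in\mathcal C_j}c_\zeta(u)e_uZ_{j_u-\ell-1}.$$
Assume that the first assertion holds for all indices below $j$. Then
$$q_j=1+\sum_{u\in\mathcal C_j}c_\zeta(u)e_u\Pi_u,\qquad\Pi_u=\prod_{i=j_u-\ell}^{j-1}q_i^{-1}.\tag{6.1}$$
The product has at most $\ell|u|$ factors, and $\sigma\ell\to0$. Therefore
$$\Pi_u\le2^{|u|},\qquad|\Pi_u-1|\le2\sigma\ell\,4^{|u|}.\tag{6.2}$$
Since $|c_\zeta(u)|=\theta^{|u|}$, we obtain $|q_j-1|\le\sigma$. This completes the induction.

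The factor $\Pi_u$ does not depend on $y_j$, and $\phi(-u_j)=0$ for $u\in\mathcal C_j$. So (6.1) gives $\int q_j(y)f(y_j)\,dy_j=1$, and the remaining assertions follow. ∎

The next lemma says that the deletion cannot be seen in the sample.

**Lemma 6.2.** *The law $P_\zeta$ is the image of $\tilde P_\zeta$ under a Markov kernel that does not depend on $\zeta$.*

*Proof:* Set
$$Y_j=\varepsilon_j+\eta\sum_s\chi_s\varepsilon_{j-2n-s},\qquad j=1,\dots,2n.$$
By (3.2), and since $\deg F_n\le n$, the vector $(X_{n+1},\dots,X_{2n})$ is a fixed linear function of $Y=(Y_1,\dots,Y_{2n})$. By stationarity it has law $P_\zeta$.

The second term of $Y_j$ involves only innovations with negative indices. Hence $Y$ has characteristic function
$$\prod_j\phi_\zeta(v_j)\prod_i\phi_\zeta\big(\eta(\chi\star v)_i\big),\qquad v\in\mathbb R^{2n}.$$
If the first product is not zero, then $|v_j|\le2\tau^{100}\max|h_l|+B$ for all $j$. The arguments in the second product then have modulus at most $\tau^{100}\min|h_l|/2+B$. In this range $\phi_\zeta=\phi$. So the characteristic function equals
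$$\sum_uc_\zeta(u)\prod_j\phi(v_j-u_j)\prod_i\phi\big(\eta(\chi\star v)_i\big),$$
where $u$ runs over all configurations in $\{1,\dots,2n\}$.

A non-zero term requires $|v_j-u_j|\le B$ for all $j$ and $|(\chi\star v)_i|\le B/\eta$ for all $i$. This forces $u$ to be admissible. We may therefore restrict the sum to admissible $u$. It is then the characteristic function of $\tilde P_\zeta$ multiplied by $\prod_i\phi(\eta(\chi\star v)_i)$. Thus the law of $Y$ is the convolution of $\tilde P_\zeta$ with a distribution that does not depend on $\zeta$. ∎

*Proof of Proposition 6.1:* By Lemma 6.2 and the data processing inequality, it suffices to bound $\mathrm{KL}(\tilde P_\zeta,\tilde P_{\zeta'})$. We mark the quantities belonging to $\zeta'$ by a prime and set $d(u)=c_\zeta(u)-c_{\zeta'}(u)$.

For a neutral cluster, $d(u)=0$ because $|\zeta_t|=|\zeta'_t|=1$. For a principal cluster of color $t$, $|d(u)|=\theta^m|\zeta_t-\zeta'_t|$. For any cluster, $|d(u)|\le|u|\theta^{|u|}\rho$. Let $\mathcal C_j^*$ be the set of principal clusters in $\mathcal C_j$, and set
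$$S_j=\sum_{u\in\mathcal C_j^*}d(u)e_u,\qquad\Gamma=\max_j\sup_y|\log q_j-\log q'_j|.$$
Then $|S_j|\le MR\theta^m\rho\le\tau^{12}\theta^m\rho$, and $\Gamma$ is finite. By (6.1) and Lemma 5.2(1),
$$q_j-q'_j-S_j=\sum_{u\in\mathcal C_j^*}d(u)e_u(\Pi_u-1)+\sum_{u\in\mathcal C_j,\,|u|>m}d(u)e_u\Pi_u+\sum_{u\in\mathcal C_j}c_{\zeta'}(u)e_u(\Pi_u-\Pi'_u).$$

We bound the three sums using (6.2) and Lemma 5.2(3). The first is at most $2\sigma\ell4^m\tau^{12}\theta^m\rho\le\theta^m\rho$ in modulus. The second is at most $\rho\sum_{|u|>m}(4\theta)^{|u|}\le\theta^m\rho$. The third is at most $\sigma\ell\Gamma$, because
$$|\Pi_u-\Pi'_u|\le2^{|u|}\ell|u|\Gamma\le4^{|u|}\ell\Gamma.$$
Since $|\log q_j-\log q'_j|\le2|q_j-q'_j|$, we find $\Gamma\le2(\tau^{12}+2)\theta^m\rho+2\sigma\ell\Gamma$. Thus $\Gamma\le5\tau^{12}\theta^m\rho$, and so $\sigma\ell\Gamma\le\theta^m\rho$. We conclude that
$$|q_j-q'_j|\le|S_j|+3\theta^m\rho.\tag{6.3}$$

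The function $S_j$ depends on at most $m\ell$ consecutive coordinates. By Lemma 6.1, their joint density under $\tilde P_\zeta$ is at most $e^{2\sigma m\ell}\le2$ times the product of copies of $f$. Under this product the functions $e_u$ are orthonormal, since distinct points of $\Omega\cup\{0\}$ are more than $B$ apart. Writing $\tilde E$ for expectation under $\tilde P_\zeta$, we get
$$\tilde E|S_j|^2\le2\sum_{u\in\mathcal C_j^*}|d(u)|^2\le2M\theta^{2m}\rho^2.\tag{6.4}$$

Finally, use the chain rule and bound each conditional divergence by the chi-square divergence. With (6.3) and (6.4) this gives
$$\mathrm{KL}(\tilde P_\zeta,\tilde P_{\zeta'})\le\sum_{j=1}^{2n}\tilde E\Big[\frac{(q_j-q'_j)^2}{q_jq'_j}\Big]\le4n(4M+18)\theta^{2m}\rho^2.\qquad∎$$
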